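# A Bang-Bang Theorem with Bounded Switching for Convex Continuous-Time Maximization

Claude

*Autonomous unpublished manuscript*

We consider the maximization of a convex integral functional of a control and a linear Volterra state, under reverse convex control constraints and finitely many integral equalities. The control constraints are time-independent and define a bounded set. The state integrand is smooth with positive definite Hessian, the remaining data are analytic in time, and the kernel is of convolution type or, more generally, has constant orders of vanishing on the diagonal. We prove that every feasible problem has a piecewise constant maximizer whose number of jumps is bounded independently of the right-hand side. If the kernel distinguishes the extreme control values, every $L_1$-local maximizer has this form. No constraint qualification, controllability or genericity is required. An example shows that the unique maximizer can have infinitely many jumps if the Hessian vanishes at a single instant.

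*Keywords:* Continuous-time programming, convex maximization, reverse convex constraints, bang-bang principle, Fuller phenomenon.

*2020 Mathematics Subject Classification:* 49J30, 49K30, 90C26.

## 1. Introduction

We study the problem

$$\text{(P)}\qquad\begin{aligned}&\text{maximize}\quad J(x)=\int_0^T\big[f(t,y_x(t))+c(t,x(t))\big]dt,\qquad y_x(t)=\int_0^tK(t,s)x(s)\,ds,\\&\text{subject to}\quad g(x(t))\ge0\ \text{ a.e.},\qquad \int_0^TH(t)x(t)\,dt=b,\qquad x\in L_\infty([0,T],\mathbb R^n),\end{aligned}$$

where $f(t,\cdot)$, $c(t,\cdot)$ and the components of $g$ are convex. It includes the maximization of a convex payoff over a linear control system with prescribed endpoints.

Continuous-time programming goes back to Bellman [4]. One of its basic questions is whether an optimal plan consists of finitely many regimes. For separated linear programs this was studied by Pullan [15]. Vicanović and Marinković [17] considered the maximization of a convex functional under convex inequalities $g\ge0$, without a state, and obtained a multiplier rule from a theorem of the alternative. We keep their sign conventions, add the state and the integral constraints, and ask what the maximizers look like. Unlike them, we need $f$ to be smooth and $g$ to be independent of time.

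When $f$ is affine in $y$, finiteness of the number of switchings is classical for analytic linear systems [11]. When a convex functional is *minimized*, it fails already for $\int y^2dt$ with $y''=x$, $|x|\le1$. This is Fuller's chattering phenomenon [10, 18]. For maximization, the existence theorems of Cellina and Colombo [7] and Bressan and Piccoli [6] rest on Lyapunov's convexity theorem and do not bound the number of switchings. Cerf and Mariconda [8] constructed bang-bang solutions of a scalar equation lying above and below a given solution.

Sussmann [16] bounded the number of switchings under a Lie bracket condition, which fails already for $y'=x$ and $f=y^2$. Second-order conditions give bounds in low dimension [1, 3]. For generic single-input systems of arbitrary dimension, Boarotto and Sigalotti [5] proved that the switching set is countable.

Our main result, Theorem 3.4, gives a finite and uniform bound for (P) under assumptions (A1)–(A4) below. It holds in every dimension, for any number of inputs, and however many integrations separate control from state. In particular, reversing the sign in Fuller's problem removes the need for chattering for every time-invariant linear system with a polyhedral control set and payoff $\int|PX|^2dt$ (Theorem 3.7). We know of no earlier bound of this generality. First-order conditions alone cannot give it (Example 3.5), and it fails for merely convex polynomial $f$ (Example 3.6).

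The proof varies the switching times, as in [1, 2], and spreads the variation over many scales. The latter idea is used for the unstable obstacle problem by Monneau and Weiss [13]; see [9] for related optimal control problems. The new ingredient is a comparison of two convolution kernels in logarithmic time. One measures the loss from moving the switchings, and the other measures the gain due to convexity. The gain is larger at every frequency.

Section 2 contains the notation and the auxiliary results, including this comparison. Section 3 contains the main theorem, two examples and the time-invariant quadratic case.

## 2. Preliminaries

### 2.1. Notation

Vector inequalities are understood componentwise, and $\langle\cdot,\cdot\rangle$ is the Euclidean inner product. Functions that agree almost everywhere are identified. A *step function* has finitely many jumps. We write $\widehat\psi(\omega)=\int\psi(s)e^{-i\omega s}ds$, and $\|\cdot\|_{H^j}$ is the Sobolev norm on $\mathbb R$. The letter $C$ denotes positive constants that may change from line to line.

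We put $U=\{x\in\mathbb R^n:g(x)\ge0\}$ and let $V$ be the set of extreme points of $\operatorname{conv}U$.

### 2.2. Auxiliary results

The first lemma is essentially due to Hillestad and Jacobsen [12].

**Lemma 2.1.** *If the components of $g$ are convex and $U$ is nonempty and bounded, then $V$ is a finite subset of $U$ and $\operatorname{conv}U=\operatorname{conv}V$.*

**Proof.** Since $U$ is compact, only finiteness needs proof. Suppose that $v_j\in V$, $v_j\to v\in U$ and $v_j\ne v$. If $g_i(v)>0$, then $g_i(2v_j-v)>0$ for large $j$. If $g_i(v)=0$, then $g_i(2v_j-v)\ge2g_i(v_j)\ge0$ by convexity. Thus $v_j$ is the midpoint of two distinct points of $U$ for large $j$, a contradiction. $\square$

**Lemma 2.2.** *In a finite-dimensional space of real analytic functions on $[0,T]$, the nonzero elements have a uniformly bounded number of zeros.*

**Proof.** Otherwise there are elements of norm one with arbitrarily many zeros in arbitrarily short intervals. By Rolle's theorem, a limit of such elements vanishes to infinite order at some point, although it has norm one. $\square$

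**Lemma 2.3.** *Every finite set of at least $2\cdot6^{2\ell}$ reals contains a point $t_0$ and $\ell$ points $\tau$ on one side of $t_0$ for which the numbers $\log|\tau-t_0|$ differ pairwise by more than $1$.*

**Proof.** Let $X_1$ be the given set. Divide $\operatorname{conv}X_j$ into six equal intervals, and let $X_{j+1}$ be the part of $X_j$ in an interval containing the most points. Choose $t_0\in X_{2\ell}$. For $j\le2\ell$, the set $X_j$ has a point whose distance from $t_0$ lies between $\frac12\operatorname{diam}X_j>0$ and $\operatorname{diam}X_j$. Successive distances decrease by a factor of at least $3$, and $\ell$ of these points lie on one side of $t_0$. $\square$

Fix an integer $k\ge1$. Define

$$L(s)=\frac{(-1)^ke^{-s}(1-e^{-s})^{2k-1}}{(2k-1)!},\qquad\Gamma(s)=\frac{e^{-s/2}(1-e^{-s})^{k-1}}{(k-1)!}\qquad(s>0),$$

extend both by zero to $s\le0$, and put $G(s)=\int\Gamma(s+s')\Gamma(s')\,ds'$. Then $G$ is even, $G(0)>0$ and $0\le G(s)\le e^{-|s|/2}$. The function $L$ is Lipschitz, $L'$ has bounded variation, and $|L|+|L'|\le Ce^{-s}$. Euler's beta integral gives

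$$\widehat L(\omega)=(-1)^k\prod_{j=1}^{2k}(j+i\omega)^{-1},\qquad\widehat G(\omega)=\prod_{j=1}^k\big|j-\tfrac12+i\omega\big|^{-2}.$$

We have $|2j-1+i\omega|\,|2j+i\omega|\ge|j-\frac12+i\omega|^2$ for every $j$, and for $j=1$ the left side is at least $1+\omega^2$. Hence $|\widehat L|/\widehat G\le(\frac14+\omega^2)/(1+\omega^2)$, and

$$\widehat G(\omega)-|\widehat L(\omega)|\ge C^{-1}(1+\omega^2)^{-k-1}.\tag{1}$$

Let $z:\mathbb R\to\mathbb R^d$ be a step function with jumps $\xi_i=z(s_i+)-z(s_i-)$ at $s_1<s_2<\cdots$. Put $\varphi=L*z$, so that $\varphi'(s)=\sum_jL(s-s_j)\xi_j$. Define the quadratic form

$$F(a)=\sum_{i,j}G(s_i-s_j)\langle\xi_i,\xi_j\rangle a_ia_j-\sum_i\langle\xi_i,\varphi'(s_i)\rangle a_i^2.$$

**Lemma 2.4.** *For all positive integers $k,R$ there are an integer $p$ and a number $\beta>0$ with the following property. Suppose that $z$ takes at most $R$ values, of norm at most $R$ and at mutual distances at least $1/R$. Then every block of $p$ consecutive indices supports a vector $a$ with entries in $\{0,1\}$ such that $F(a)\ge\beta$.*

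**Proof.** All constants depend only on $k$ and $R$. Since $L'$ has bounded variation, $\varphi'$ is Lipschitz with some constant $C_1$. Choose $\gamma>0$ with $2RC_1\gamma=G(0)/(2R^2)$.

*Case 1: the block contains $i\le j$ with $s_j-s_i\le\gamma$ and $z(s_i-)=z(s_j+)$.* Then $\xi_i+\dots+\xi_j=0$, so

$$\sum_{l=i}^j\langle\xi_l,\varphi'(s_l)\rangle=\sum_{l=i}^j\langle\xi_l,\varphi'(s_l)-\varphi'(s_i)\rangle.$$

Thus $\langle\xi_l,\varphi'(s_l)\rangle\le2RC_1\gamma$ for some $l$. The $l$-th unit vector gives $F(a)\ge G(0)/(2R^2)$.

*Case 2: there is no such pair.* Since $z$ has at most $R$ values, any $R$ consecutive jumps of the block span a length greater than $\gamma$. Let $a$ be the indicator of the block, and let $s_*$ be its first point. For $i$ in the block, the jumps preceding $s_*$ contribute to $\varphi'(s_i)$ the amount

$$L(s_i-s_*)z(s_*-)+\int_{-\infty}^{s_*}L'(s_i-s)z(s)\,ds=O(e^{-(s_i-s_*)}).$$

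The sum of these errors over the block is bounded independently of $p$. Let $\mu=\sum a_i\xi_i\delta_{s_i}$. Fourier inversion and (1) give

$$F(a)\ge\frac1{2\pi}\int(\widehat G-\operatorname{Re}\widehat L)\,|\widehat\mu|^2d\omega-C\ge C^{-1}\|\mu\|_{H^{-k-1}}^2-C.$$

Cut the block into clusters at every gap longer than $\gamma/R$. Each cluster has fewer than $R$ points and diameter at most $\gamma$, so there are $p'\ge p/R$ clusters. By the assumption of Case 2, the total jump across each cluster is nonzero, and hence has norm at least $1/R$.

Choose a smooth function $\psi$ that equals, on each cluster, the unit vector in the direction of its total jump. Since the clusters are $\gamma/R$-separated, we can arrange that $\|\psi\|^2_{H^{k+1}}\le Cp'$. As $\int\langle\psi,d\mu\rangle\ge p'/R$, we get $\|\mu\|^2_{H^{-k-1}}\ge p'/C$. Therefore $F(a)\ge p/C-C\ge1$ for a sufficiently large $p$. $\square$

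## 3. Optimality conditions

We make the following assumptions.

**(A1)** The components of $g:\mathbb R^n\to\mathbb R^m$ are convex, and $U$ is nonempty and bounded.

**(A2)** $f\in C^\infty([0,T]\times\mathbb R^d)$, and $f_{yy}$ is positive definite everywhere.

**(A3)** The function $c$ is continuous, convex in $x$ and real analytic in $t\in[0,T]$. The $r\times n$ matrix $H$ is real analytic on $[0,T]$.

**(A4)** The $d\times n$ matrix $K$ is $C^\infty$ on $[0,T]^2$. For each difference $e$ of two distinct points of $V$, either $Ke\equiv0$, or
$$K(t,s)e=(t-s)^{k-1}\kappa(t,s)$$
with an integer $k\ge1$ and a smooth $\kappa$ that has no zeros on the diagonal.

Assumption (A4) holds automatically if $K(t,s)=K_0(t-s)$ with $K_0$ analytic on $[-T,T]$.

**Definition 3.1.** The integer $k$ in (A4) is the *order* of $e$; the order is $\infty$ if $Ke\equiv0$. The order of a jump from $v^-\in V$ to $v^+\in V$ is that of $v^+-v^-$. The largest finite order is denoted by $\bar k$. A feasible control is a *local maximizer* if it maximizes $J$ among all feasible controls in some $L_1$-neighborhood of it.

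**Lemma 3.2.** *Assume (A1)–(A4). There is $N_0$ with the following property. Let $I\subset(0,T)$ be an open interval, and let $x:[0,T]\to U$ be measurable and equal to a $V$-valued step function on $I$. Suppose that no sufficiently small displacement of the jump times in $I$ that preserves $\int Hx\,dt$ increases $J$. Then $x$ has at most $N_0$ jumps of finite order in $I$.*

*The number $N_0$ depends on $c$ only through a bound for the $C^{2\bar k+1}$ norms of $c(\cdot,v)$, $v\in V$.*

**Proof.** The hypothesis passes to subintervals. It suffices to bound the number of jumps of order $k$ in an interval where all jumps have order at least $k$. Indeed, we can then cut $I$ at the jumps of order $1$, cut the pieces at the jumps of order $2$, and continue up to $\bar k$.

So let all jumps in $I$ have order at least $k$, and suppose that the number of those of order $k$ is very large. The parameters $\varepsilon$, $\delta\le1$ and $\ell$ will be fixed in Step 5. The constants $C$, $C_0$, $R$ below depend only on the data, and not on these parameters, $x$ or $I$.

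Let $Z$ be the bound of Lemma 2.2 for the span of the entries of $H$. Passing to a subinterval, we may assume that:

- $|I|\le\delta$;
- every vector of order $k$ that occurs as a jump in $I$ occurs more than $Z$ times;
- $I$ still contains at least $2\cdot6^{2\ell}$ jumps of order $k$.

To obtain the second property, cut $I$ at the occurrences of a vector that violates it, and keep the piece with the most jumps of order $k$. This has to be done at most $|V|^2$ times.

*Step 1: the second variation.* Let $\tau_i$ be the times of the jumps of order $k$ in $I$, and let $e_i=v_i^+-v_i^-$ be these jumps. Replace $\tau_i$ by $\tau_i+h_i$. Then $\int Hx\,dt$ changes by $-\sum_i\int_{\tau_i}^{\tau_i+h_i}H(t)e_i\,dt$, which lies in the space $W$ spanned by all vectors $H(t)e_i$, $t\in[0,T]$.

The vectors $H(\tau_i)e_i$ already span $W$. Indeed, if $\nu$ is orthogonal to them, then each function $\langle\nu,H(\cdot)e_i\rangle$ has more than $Z$ zeros and vanishes identically. The constraint is therefore regular as a map into $W$, and the finite-dimensional necessary conditions apply.

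Put $y=y_x$, $\eta(t)=f_y(t,y(t))$ and $Q(t)=f_{yy}(t,y(t))$. For $\nu\in\mathbb R^r$ let

$$\sigma_i(s)=\int_s^T\langle\eta(t),K(t,s)e_i\rangle\,dt+c(s,v_i^+)-c(s,v_i^-)+\langle\nu,H(s)e_i\rangle.$$

The Lagrangian $J+\langle\nu,\int Hx\,dt\rangle$ is $C^2$ in $h$. Its $h_i$-derivative is $-\sigma_i(\tau_i+h_i)$, with $\eta$ computed along the perturbed state. Hence there is $\nu$ such that $\sigma_i(\tau_i)=0$ for all $i$ and

$$D(h):=\int_0^T\langle QY_h,Y_h\rangle\,dt-\sum_i\sigma_i'(\tau_i)h_i^2\le0\quad\text{whenever}\quad\sum_ih_iH(\tau_i)e_i=0.\tag{2}$$

Here $Y_h(t)=\sum_{\tau_i<t}h_iK(t,\tau_i)e_i$. We have no bound on $\nu$ and will not need one.

*Step 2: the switching functions.* Let $M(t)=\partial_t^{k-1}K(t,s)|_{s=t}$. If $e$ is a difference of two values of $x$ on $I$, then $K(t,s)e$ is divisible by $(t-s)^{k-1}$. Thus $M(t)e=(-\partial_s)^{k-1}K(t,s)e|_{s=t}$. Moreover, $|M(t)e|\ge1/C$ if $e$ has order $k$, and $M(t)e=0$ if its order is higher.

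Fix a value $v_0$ of $x$ on $I$. On $I$, the state is the sum of a function with bounded derivatives of all orders and $\int_{\inf I}^tK(t,s)(x(s)-v_0)\,ds$. Consequently $y$ and $\eta$ have derivatives up to order $k$ bounded by $C$ on $I$, and $y^{(k)}-Mx$ and $\eta^{(k)}-QMx$ are $C$-Lipschitz there.

The $k$-th derivative of the integral in $\sigma_i$ is

$$(-1)^k\langle\eta(s),M(s)e_i\rangle+\int_s^T\langle\eta(t),\partial_s^kK(t,s)e_i\rangle\,dt.$$

The last integral has $k+1$ bounded derivatives on $I$. Differentiating $k$ more times, we find that

$$\big(\sigma_i-\langle\nu,He_i\rangle\big)^{(2k)}-(-1)^k\langle QMx,Me_i\rangle\quad\text{is $C$-Lipschitz on }I.\tag{3}$$

*Step 3: logarithmic time.* Apply Lemma 2.3 to the times $\tau_i$. It gives $t_0\in I$, a side $\iota\in\{1,-1\}$ and $\ell$ *marked* jumps on that side. From now on we use only the $\tau_i$ on that side. Write

$$t=t_0+\iota u,\qquad u=e^s,\qquad u_i=|\tau_i-t_0|=e^{s_i},$$

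and number the jumps so that the $s_i$ increase.

Put $S=Q(t_0)^{1/2}M(t_0)$ and $z(s)=Sx(t_0+\iota e^s)$, continued as a constant beyond the end of $I$. The jumps of $z$ are exactly $\xi_i=\iota Se_i$, at the points $s_i$. By Step 2, $z$ satisfies the hypothesis of Lemma 2.4 with a fixed $R$. Let $\varphi$ and $F$ be associated with $z$.

By (3) and Taylor's formula at $t_0$,

$$\iota\sigma_i(t_0+\iota u)=\Theta_i(t_0+\iota u)+(-1)^k\int_0^u\frac{(u-u')^{2k-1}}{(2k-1)!}\langle\xi_i,z(\log u')\rangle\,du'+\rho_i(u).$$

Here $|\rho_i|\le Cu^{2k+1}$ and $|\rho_i'|\le Cu^{2k}$. The function $\Theta_i$ is a linear combination of the entries of $H$ and of polynomials of degree at most $2k$. It depends on $i$ only through the pair $(v_i^-,v_i^+)$.

Put $\theta_i(s)=e^{-2ks}\Theta_i(t_0+\iota e^s)$. After division by $u^{2k}$, the right side becomes $\theta_i(s)+\langle\xi_i,\varphi(s)\rangle+O(\delta)$, and the $s$-derivative of the error is also $O(\delta)$. Since $\sigma_i(\tau_i)=0$, we obtain

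$$|\theta_i(s_i)|\le C_0,\qquad u_i^{1-2k}\sigma_i'(\tau_i)=\theta_i'(s_i)+\langle\xi_i,\varphi'(s_i)\rangle+O(\delta).\tag{4}$$

Call $i$ *exceptional* if $|\theta_i'(s_i)|>\varepsilon$. Multiplied by $u^{2k}$, the functions $\theta_i\pm C_0$ and $\theta_i'\pm\varepsilon$ become

$$\Theta_i(t)\pm C_0(t-t_0)^{2k}\quad\text{and}\quad(t-t_0)\Theta_i'(t)-2k\Theta_i(t)\pm\varepsilon(t-t_0)^{2k}.$$

These belong to a fixed finite-dimensional space of analytic functions of $t$. By Lemma 2.2, the set $\{|\theta_i|\le C_0,\ |\theta_i'|>\varepsilon\}$ has a bounded number of components. On each component $\theta_i$ is monotone, so its length is at most $2C_0/\varepsilon$.

There are at most $|V|^2$ different functions $\theta_i$. Hence the exceptional points $s_i$ can be covered by $N_\varepsilon$ intervals of length $1$, where $N_\varepsilon$ depends only on $\varepsilon$ and the data.

*Step 4: the gain from convexity.* Let $h_i=u_i^{1/2-k}a_i$, where $a$ vanishes at the exceptional indices, and assume the $kn$ linear conditions

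$$\sum_ih_i\tau_i^je_i=0,\qquad j=0,\dots,k-1.\tag{5}$$

Put $w(t)=\sum_{\tau_i<t}h_i(t-\tau_i)^{k-1}e_i/(k-1)!$. By (5), $w$ vanishes outside the convex hull of the $\tau_i$. Taylor's formula for $s\mapsto K(t,s)e_i$ at $s=t$ gives

$$Y_h(t)=M(t)w(t)+\int_0^t(-\partial_s)^kK(t,s)w(s)\,ds.$$

Since $Q$ is positive definite, we may discard the integral over the complement of $I$ and obtain

$$\int_0^T\langle QY_h,Y_h\rangle\,dt\ge\|Sw\|_{L_2}^2-C\delta\|w\|_{L_2}^2.$$

For $u>0$ we have $w(t_0+\iota u)=\pm\sum_{u_i>u}h_i(u_i-u)^{k-1}e_i/(k-1)!$. This is the definition of $w$ if $\iota=-1$, and it follows from (5) if $\iota=1$. Equivalently,

$$u^{1/2}w(t_0+\iota u)=\pm\sum_ia_i\Gamma(s_i-s)e_i.$$

Therefore $\|Sw\|^2_{L_2}=\sum_{i,j}G(s_i-s_j)\langle\xi_i,\xi_j\rangle a_ia_j$ and $\|w\|_{L_2}\le C\sum|a_i|$. Together with (4), this yields

$$D(h)\ge F(a)-(\varepsilon+C\delta)\Big(\sum_i|a_i|\Big)^2.\tag{6}$$

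*Step 5: conclusion.* Let $p,\beta$ be given by Lemma 2.4, and put $n_0=r+kn+1$. Choose an integer $\Lambda\ge1$ and numbers $\varepsilon,\delta>0$ such that

$$4R^2p^2n_0e^{-\Lambda/2}\le\beta/4,\qquad(\varepsilon+C\delta)p^2n_0\le\beta/4.$$

Finally, put $\ell=(n_0+N_\varepsilon)(p+\Lambda)$.

Start a block of $p$ consecutive jumps at the marked jumps numbered $1,\ 1+(p+\Lambda),\ 1+2(p+\Lambda),\dots$. This gives $n_0+N_\varepsilon$ blocks at mutual distances greater than $\Lambda$ in the variable $s$. An interval of length $1$ meets at most one of them, so $n_0$ of the blocks contain no exceptional index.

Let $a^1,\dots,a^{n_0}$ be the vectors provided by Lemma 2.4 for these blocks, and let $a=\sum\lambda_ja^j$. Since $G(s)\le e^{-|s|/2}$ and $|\xi_i|\le2R$, we have

$$F(a)\ge\tfrac34\beta|\lambda|^2,\qquad\Big(\sum|a_i|\Big)^2\le p^2n_0|\lambda|^2.$$

Choose $\lambda\ne0$ so that $h$ satisfies (5) and the $r$ linear conditions in (2). Then (6) gives $D(h)\ge\beta|\lambda|^2/2>0$, which contradicts (2). $\square$

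To pass from step functions to arbitrary controls we use relaxation. Fix an open interval $I\subset(0,T)$ and a measurable $x:[0,T]\to U$. Let $\mathcal M$ be the set of families $\mu=(\mu_v)_{v\in V}$ of nonnegative measurable functions on $I$ with sum $1$.

To $\mu$ we associate the control equal to $\sum\mu_vv$ on $I$ and to $x$ elsewhere. We denote its state by $y_\mu$ and its constraint integral by $b(\mu)$. The payoff $J(\mu)$ is computed with $\sum\mu_vc(t,v)$ in place of $c$ on $I$.

The set $\mathcal M$ is convex, weak* compact and metrizable. The maps $J$, $b$ and $\mu\mapsto y_\mu\in C([0,T],\mathbb R^d)$ are weak* continuous, and $J$ is convex. Let $\mathcal S_N\subset\mathcal M$ consist of the $V$-valued step functions on $I$ with at most $N$ jumps. Each $\mathcal S_N$ is compact in $L_1$, and their union is weak* dense in $\mathcal M$. By Lemma 2.1 and the convexity of $c(t,\cdot)$, the control $x$ itself is represented by some $\mu$ with $J(\mu)\ge J(x)$.

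**Lemma 3.3.** *Assume (A1)–(A4). There is $N\ge N_0$, independent of $I$ and $x$, such that for each $\mu\in\mathcal M$ there is $\mu'\in\mathcal S_N$ with $b(\mu')=b(\mu)$ and $J(\mu')\ge J(\mu)$.*

*If all orders are finite, one $N$ serves for all payoffs $J(\mu)+\int_I\sum\chi_v\mu_v\,dt$, where the $\chi_v$ are polynomials of $C^{2\bar k+1}$ norm at most $1$.*

**Proof.** By density, continuity and the compactness of $\mathcal S_N$, it suffices to treat $\mu\in\mathcal S_j$ for some $j$. Maximize $J$ over the elements of $\mathcal S_j$ with constraint integral $b(\mu)$. By Lemma 3.2, a maximizer has at most $N_0$ jumps of finite order. If all orders are finite, this proves both assertions.

In general, these jumps cut $I$ into at most $N_0+1$ intervals. On each such interval $I'$, the control takes values in a set $V'\subset V$ whose differences have infinite order. Changing the control on $I'$ within $V'$ does not affect the state.

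Consider the auxiliary problem whose control set is the simplex with vertices indexed by $V'$, whose kernel is the identity, and whose integrand is $|y|^2$. Let its constraint matrix have the columns $(H(t)v,c(t,v))$, $v\in V'$. All its orders equal $1$. By the case already proved, the control on $I'$ can be replaced by a $V'$-valued step function with boundedly many jumps and the same integrals of $Hx$ and $c(t,x)$. There are only finitely many sets $V'$, so the bound is uniform. $\square$

**Theorem 3.4.** *Assume (A1)–(A4). There is an integer $N$, independent of $b$, such that the following holds whenever (P) is feasible.*

(1) *Problem (P) has a global maximizer that is a $V$-valued step function with at most $N$ jumps.*

(2) *If $K(v-v')\not\equiv0$ for all distinct $v,v'\in V$, then every local maximizer of (P) is a $V$-valued step function with at most $N$ jumps.*

**Proof.** Lemma 3.3 with $I=(0,T)$ shows that the supremum in (P) does not change if we admit only controls in $\mathcal S_N$. Compactness gives (1).

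For (2), let $\hat x$ be a local maximizer. Take $I$ so short that $\hat x$ maximizes $J$ among the feasible controls that agree with it outside $I$. Define $\mathcal M$ using $\hat x$, and let $\hat\mu$ represent $\hat x$. By Lemma 3.3, $\hat\mu$ maximizes $J$ on $\mathcal M_b=\{\mu\in\mathcal M:b(\mu)=b\}$. Since $f(t,\cdot)$ is strictly convex,

$$\mathcal F=\{\mu\in\mathcal M_b:\ J(\mu)=J(\hat\mu),\ y_\mu=y_{\hat\mu}\}$$

is a weak* compact face of $\mathcal M_b$.

Let $\mu^0$ be an extreme point of $\mathcal F$, and hence of $\mathcal M_b$. Its components take only the values $0$ and $1$. Otherwise two components would be bounded away from zero on a set of positive measure. We could then transfer mass between them in both directions by a small nonzero function satisfying $r$ linear conditions, contradicting extremality.

Choose a vector polynomial $\chi$ close to $\mu^0$ in $L_1(I)$. Apply Lemma 3.3 to the payoff $J+\varepsilon\int_I\langle\chi,\mu\rangle\,dt$, with $\varepsilon>0$ small. We obtain $\mu'\in\mathcal S_N\cap\mathcal M_b$ whose perturbed payoff is at least that of $\mu^0$. Since $J(\mu')\le J(\mu^0)$, it follows that $\int_I\langle\chi,\mu^0-\mu'\rangle\,dt\le0$. Hence

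$$\operatorname{meas}\{\mu'\ne\mu^0\}=\int_I\langle\mu^0,\mu^0-\mu'\rangle\,dt\le2\|\chi-\mu^0\|_{L_1}.$$

The right side can be made arbitrarily small, so $\mu^0\in\mathcal S_N$.

Two different elements of $\mathcal S_N$ have different states. Indeed, suppose that their controls first differ immediately after the time $\tau$, by a vector $e$ of order $k$. Then their states differ by $\kappa(\tau,\tau)(t-\tau)^k/k+o((t-\tau)^k)$ as $t\downarrow\tau$.

Thus $\mathcal F$ has only one extreme point. By the Krein–Milman theorem, $\mathcal F=\{\hat\mu\}$, and so $\hat\mu\in\mathcal S_N$. Finitely many short intervals cover $(0,T)$, so $\hat x$ is a $V$-valued step function. Lemma 3.2 with $I=(0,T)$ now bounds the number of its jumps by $N_0\le N$. $\square$

The theorem reduces (P) exactly to finitely many programs in $N$ ordered switching times. If $f$ and $K$ are analytic, these programs have analytic data on a compact simplex, so the optimal value is a subanalytic function of $b$. It is semialgebraic if $f$, $K$, $H$ and the functions $c(\cdot,v)$ are polynomials.

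**Example 3.5.** Maximize $\int_0^1y^2dt$ subject to $y'=x$, $|x|\le1$ and $y(0)=y(1)=0$. For $h=1/(2j)$, let $x$ start with the value $1$ and change sign at $h,3h,5h,\dots$. Then $x(s)=\operatorname{sign}\int_s^hy\,dt$, so $x$ satisfies the maximum principle. Hence there are extremals with arbitrarily many jumps, and the maximum principle alone does not imply Theorem 3.4.

**Example 3.6.** We show that positive definiteness in (A2) cannot be lost even at one instant. Consider

$$\text{maximize}\quad\int_0^1(1-t)^\alpha\big(y(t)+\pi(t)\big)^2dt,\qquad y(t)=\int_0^t\frac{(t-s)^2}2x(s)\,ds,\qquad|x|\le1.$$

*For every sufficiently large integer $\alpha$ there is a quadratic polynomial $\pi$ for which the maximizer is unique and has infinitely many jumps.*

We use the variable $u=1-t=e^s$. For $0<q<1$, let $x_q=(-1)^j$ on $(q^{j+1},q^j)$, $j\in\mathbb Z$, and put

$$W_q(u)=\int_0^u\frac{(u-u')^2}2x_q(u')\,du'.$$

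Then $W_q(qu)=-q^3W_q(u)$. Summing geometric series gives, with $\zeta=q+1/q$,

$$W_q(1)=\frac{1-q}{1+q}\cdot\frac{(\zeta-2)(\zeta-3)}{6\zeta(\zeta-1)}.$$

This changes sign at $q_0=(3-\sqrt5)/2$. On $[q_0,1]$ we have

$$W_{q_0}(u)=\tfrac16(u-1)(u-q_0)(u-q_1),\qquad q_1=\frac{2q_0^2}{1+q_0^3}<q_0.$$

Thus $-W_{q_0}$ has the sign of $x_{q_0}$ and has simple zeros at its jumps.

Take $\pi=-\frac12\int_0^1(u-u')^2x_q(u')\,du'$, so that $y+\pi=-W_q$ for the control $x_q$. For a feasible control $x_q+h$,

$$J(x_q+h)-J(x_q)=2\int_0^1\sigma h\,du+\int_0^1u^\alpha Y^2du,\qquad Y(u)=\int_u^1\frac{(u'-u)^2}2h(u')\,du',$$

where

$$\sigma(u)=-\int_0^u\frac{(u-u')^2}2(u')^\alpha W_q(u')\,du'=-\frac{u^{\alpha+6}\,\Psi_{q,\alpha}(s)}{(\alpha+4)(\alpha+5)(\alpha+6)}.$$

Here $\Psi_{q,\alpha}$ is an average of translates of the antiperiodic function $e^{-3s}W_q(e^s)$, with a probability measure that concentrates at $0$ as $\alpha\to\infty$. It converges to that function in $C^1$, uniformly for $q$ near $q_0$.

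By the intermediate value theorem we can choose $q=q(\alpha)\to q_0$ with $\Psi_{q,\alpha}(0)=0$. Since the zeros of $W_{q_0}$ are simple, for large $\alpha$ we obtain

$$x_q\sigma\ge C^{-1}\alpha^{-3}u^{\alpha+6}\operatorname{dist}(s,\mathbb Z\log q).$$

Here and below $C$ is independent of $\alpha$.

Let $D_j=(-(j+1)/\alpha,-j/\alpha]$, $a_j=\int_{D_j}|h(e^s)|\,ds$ and $\omega_j=e^{-(\alpha+7)j/\alpha}$. Since $|h|\le2$, at most half of the mass $a_j$ lies within distance $a_j/8$ of $\mathbb Z\log q$. Since also $x_qh\le0$, we get

$$2\int_0^1\sigma h\,du\le-C^{-1}\alpha^{-3}\sum_j\omega_ja_j^2.$$

On the other hand, $|Y(e^s)|\le\frac12\int_s^0(s'-s)^2e^{3s'}|h(e^{s'})|\,ds'$. For $s\in D_i$ this gives

$$e^{(\alpha+1)s/2}|Y(e^s)|\le C\alpha^{-2}\sum_{j\le i}(i-j+1)^2e^{-(i-j)/2}\omega_j^{1/2}a_j.$$

By Young's convolution inequality, $\int_0^1u^\alpha Y^2du\le C\alpha^{-5}\sum_j\omega_ja_j^2$. For large $\alpha$, therefore, $J(x_q+h)<J(x_q)$ unless $h=0$. This proves the claim.

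For even $\alpha$, the factor $(1-t)^{\alpha/2}$ can be moved into the kernel. So the constancy of the order in (A4) cannot be omitted either.

We close with the problem obtained from Fuller's by reversing the sign of the cost and allowing an arbitrary linear system:

$$\text{(P')}\qquad\begin{aligned}&\text{maximize}\quad\int_0^T|PX(t)|^2dt\\&\text{subject to}\quad X'=AX+Bx,\quad x(t)\in U\ \text{ a.e.},\quad X(0)=X_0,\quad X(T)=X_1.\end{aligned}$$

Here $A$, $B$, $P$ are constant matrices, and $U$ satisfies (A1). In particular, $U$ may be any polytope.

**Theorem 3.7.** *There is $N'=N'(A,B,P,U)$ such that, for all $T,X_0,X_1$ for which (P') is feasible, it has a global maximizer that is a $V$-valued step function with at most $N'(1+T)$ jumps.*

**Proof.** Consider (P) on $[0,1]$ with $K(t,s)=Pe^{(t-s)A}B$, $f=|y|^2$ and $c=0$. Let $H(s)$ consist of the rows of the matrices

$$e^{-sA}B\qquad\text{and}\qquad\int_s^1e^{tA^\top}P^\top Pe^{(t-s)A}B\,dt.$$

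Assumptions (A1)–(A4) hold. For any initial state, $\int_0^1Hx\,dt$ determines both $X(1)$ and the difference $\int_0^1|PX|^2dt-J(x)$.

Given a control on $[0,\vartheta]$, where $\vartheta\le1$, extend it by a constant in $U$ and apply Lemma 3.3 with $I=(0,\vartheta)$. The new trajectory has the same value at time $1$, and hence agrees with the old one on $[\vartheta,1]$. Its payoff on $[0,\vartheta]$ is therefore at least as large, and its control has at most $N$ jumps there.

Now cut $[0,T]$ into $\lceil T\rceil$ intervals of length at most $1$ and make this replacement on each. Every feasible control is thus matched or improved by a feasible $V$-valued step function with at most $(N+1)\lceil T\rceil$ jumps. These step functions form a compact set, so the maximum is attained among them. $\square$
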